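\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\tA}{\tilde A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Regularised Training of Shuffled Linear Models in Nearly Linear Time in up to Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Shuffled Linear Model blends $h$ linear models using Gaussian weights with random centres and widths, and is fitted to $N$ samples by least squares. This paper proves that the randomness can be used to compute the fit quickly. In input dimension $n\le 3$, the coefficients for ridge parameter $\lambda$ are found to accuracy $\epsilon$ in $(N+h)\,\mathrm{polylog}((N+h)/(\lambda\epsilon))$ exact arithmetic operations per output, with probability at least $1-\epsilon$. The inputs and the distribution of the widths are arbitrary. The centres are drawn independently of the inputs, from a density whose logarithm has a bounded Lipschitz constant on a cube surrounding them. In every fixed dimension $n\ge4$, the exponent of $h$ is $\omega(1-2/n)$, where $\omega$ is the exponent of matrix multiplication; nested dissection has exponent $\omega(1-1/n)$. In contrast, nearly linear time for centres on a regular planar grid and arbitrary inputs would give a nearly quadratic algorithm for general dense linear systems.
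\end{abstract}

\end{frontmatter}

\section{Introduction}

A nonlinear function can be modelled by blending simple models, each of which is valid near its own operating point. If the operating points are drawn at random, as the hidden nodes of an Extreme Learning Machine (ELM) are~\cite{huang}, then one linear least-squares problem is all that remains of the training. Bliek~\cite{bliek} introduced the Shuffled Linear Model (SLM) on this principle. It uses $h$ linear models with random Gaussian weights, and is fitted to $N$ samples through the pseudo-inverse of a block matrix $K$. That paper leaves open whether the structure of $K$ allows this step to be done faster than by general methods.

The question is hardest when the models really are local, with widths comparable to the distance between their centres. Then $K$ can have large numerical rank, so a global low-rank approximation does not help. It can also be very badly conditioned, which slows down iterative methods.

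The natural benchmark is nested dissection~\cite{george,lrt}. For local interactions in dimension $n\ge2$, it eliminates separators of size $h^{1-1/n}$, at a cost of $h^{\omega(1-1/n)}$, where $\omega$ is the exponent of matrix multiplication. For least squares with radial kernels and uniformly spread points, Ho and Greengard~\cite{ho} obtain the corresponding classical costs, $O(N+h^{3/2})$ for $n=2$ and $O(N+h^2)$ for $n=3$. For Gaussians centred on a grid, the method of Zhou and Huybrechs~\cite{zhou} is nearly linear for $n=1$ and quadratic for $n=2$. Preconditioners for localised random features are developed in~\cite{beek}. Faster direct solvers such as~\cite{minden} depend on the low rank of certain blocks that arise during inversion. Rank bounds of this kind have been proved for elliptic problems~\cite{bebendorf,schafer}, but a rectangular matrix with arbitrary sample points offers no ellipticity to work with.

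This paper obtains such a rank bound from the shuffling itself. Let $n$ be fixed and let the inputs be arbitrary. Let the centres be drawn independently of the inputs, from a density whose logarithm has a bounded Lipschitz constant on a cube surrounding them. The widths may have any distribution. With high probability, a cube that contains about $k$ centres then interacts with distant parts of the regularised pseudo-inverse through only about $1+k^{1-2/n}$ degrees of freedom. This leads to an algorithm for ridge regression that uses
\[
 N+h+h^{\omega(1-2/n)}
\]
exact arithmetic operations per output. Both counts hold up to factors that are polylogarithmic in the problem size, the inverse ridge parameter and the inverse accuracy. For $n\le3$ the cost is nearly linear, even with classical matrix multiplication. No relation between $N$ and $h$ is needed, so the square case $N=(n+1)h$ considered in~\cite{bliek} is included. It is also shown that an SLM with centres on a regular planar grid can encode any dense linear system of order $\sqrt h$.

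The proof starts from the fact that a Gaussian multiplied by $e^{\theta\cdot x}$ is a multiple of a shifted Gaussian. A small shift hardly changes the distribution of random centres, so a certain log-determinant hardly changes on average. This change is shown to bound the ranks in question. Exponential weights go back to Combes and Thomas~\cite{combes}, and are applied to symmetric Gaussian kernel matrices in~\cite{hou}. Absorbing a tilt into a shift of the disorder is known in physics as statistical tilt symmetry~\cite{schulz}. The algorithm uses hierarchical matrices~\cite{hackbusch}, and local solution spaces in the spirit of Babu\v ska and Lipton~\cite{babuska}.

Section~\ref{sec:slm} recalls the SLM, and Section~\ref{sec:set} states the assumptions. The rank bound and the algorithm are the subject of Section~\ref{sec:main}. Section~\ref{sec:int} relates them to other models, and contains the result on grids and a locality theorem for the unregularised fit. Section~\ref{sec:concl} concludes.

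\section{SLM summary}\label{sec:slm}

For centres $a_i\in\R^n$ and width parameters $b_i>0$, the model of~\cite{bliek} is
\begin{equation}
 SLM(x)=\sum_{i=1}^h g_i(x)(\alpha_ix+\beta_i),\qquad g_i(x)=e^{-b_i\|x-a_i\|^2}.
\end{equation}
Given samples $(x_j,y_j^*)\in\R^n\times\R^m$, $j=1,\ldots,N$, put $z_j=(x_j^\top,1)^\top$. Let $K_i$ be the $N\times(n+1)$-matrix with rows $g_i(x_j)z_j^\top$, let $K=[K_1\ \ldots\ K_h]$, and let $Y^*$ have rows $y_j^{*\top}$. The least-squares coefficients $K^\dagger Y^*$ are the limit, as $\lambda\to0$, of
\begin{equation}
 \Gamma_\lambda=(K^\top K+\lambda I)^{-1}K^\top Y^*.
\end{equation}
The regularised pseudo-inverse $(K^\top K+\lambda I)^{-1}K^\top$ is the lower left block of $A^{-1}$, where
\begin{equation}\label{eq:A}
 A=\begin{bmatrix}\eta I&K\\-K^\top&\eta I\end{bmatrix},\qquad \eta=\sqrt\lambda .
\end{equation}
Any sum of $\eta I$ and a skew-symmetric matrix has an inverse of spectral norm at most $1/\eta$. This applies to $A$, to its principal submatrices, and to all modifications of $A$ below.

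\section{Proposed setting}\label{sec:set}

Coordinates are chosen so that the inputs lie in $\mathcal D=[1/4,3/4]^n$. They are otherwise arbitrary, and are fixed before the models are drawn. Let $\Omega=[0,1)^n$.

\begin{definition}
An SLM is \emph{$\kappa$-regular} if the pairs $(a_i,b_i)$ are independent and identically distributed and, given $b_i=b$, the centre $a_i$ has a density $p_b$ that is positive on $\Omega$ and satisfies
\[
 |\log p_b(a)-\log p_b(a')|\le\kappa\|a-a'\|,\qquad a,a'\in\Omega .
\]
\end{definition}

Any fixed nondegenerate normal distribution of the centres is allowed, as is the uniform distribution on $\Omega$. The distribution $\nu$ of $b_i$ is unrestricted and may depend on $N$ and $h$. The definition implies $p_b\le e^{\kappa\sqrt n}$ on $\Omega$.

Operations are exact real arithmetic, comparisons, square roots, logarithms and exponentials. A number $\omega\in(2,3]$ is fixed such that $d\times d$-matrices can be multiplied in $O(d^\omega)$ operations. Inverses and Cholesky factors of positive definite matrices then have the same cost. All constants may depend on $n$, $\kappa$ and $\omega$, and on nothing else.

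For $\lambda,\epsilon\in(0,1)$ and a sufficiently large constant $C_0$, put
\[
 \Lambda=\frac{C_0(N+h)}{\lambda\epsilon},\qquad L=\log\Lambda,\qquad T=L^3 .
\]
Thus $\Lambda$ bounds the order of $A$, and the norms of $A$, its modifications and their inverses. The notation $\tO$ hides a constant power of $L$.

\begin{definition}
A quantity is \emph{negligible} if its norm is at most $\Lambda^{O(1)}e^{-T}$. A matrix has \emph{numerical rank} at most $r$ if it is the sum of a matrix of rank at most $r$ and a negligible matrix.
\end{definition}

\begin{definition}
Let $J=\max(4,\lceil\frac1n\log_2h\rceil)$. The \emph{cubes of level $\ell$}, $0\le\ell\le J$, are the half-open dyadic subcubes of $\Omega$ with side $2^{-\ell}$. Those of level $J$ are \emph{leaves}. Two cubes of one level are \emph{neighbours} if their closures meet. They are \emph{separated} if they are not neighbours but their parents are. The union of the neighbours of $Q$, including $Q$, is $3Q$, and the union of their neighbours is $5Q$.
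\end{definition}

There are $O(h)$ cubes, and every side length $R$ satisfies $hR^n\ge2^{-4n}$.

Each index of $A$ is given a position. Sample $j$ is placed at $x_j$. The $n+1$ coefficients of model $i$ are placed at $a_i$ if $a_i\in\Omega$. Otherwise the model is called \emph{outer} and its coefficients are placed at the origin, whose leaf has no inputs in any neighbour. A subset of $\Omega$ also denotes the set of indices placed in it. Submatrices are written $A_{S,S'}$ and $A_S=A_{S,S}$.

\section{Structure of the pseudo-inverse and proposed algorithm}\label{sec:main}

Lemmas~\ref{lem:poly} and~\ref{lem:H} compress the matrix $A$. Lemmas~\ref{lem:tilt} and~\ref{lem:shell} bound the ranks of blocks of $A^{-1}$ by differences of log-determinants, and Lemma~\ref{lem:poisson} bounds the means of these differences. Together they give Theorem~\ref{thm:rank}, on which the algorithm rests.

\subsection{Compression of the SLM matrix}

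The first two lemmas are standard in fast summation~\cite{fgt,hackbusch}. Proofs are included because the bounds must be uniform in the widths.

\begin{lemma}\label{lem:poly}
Let $U$ be a box with sides at most $R$, and let $T'\ge T$. If $bR^2\le T'$ or $\dist(a,U)\ge R/4$, then $e^{-b\|x-a\|^2}$ is within $e^{-T}$ on $U$ of a polynomial of degree $O(T')$, which can be computed in $(T')^{O(1)}$ operations.
\end{lemma}

\begin{proof}
If $b\dist(a,U)^2\ge T$, take the zero polynomial. Otherwise $bR^2\le16T'$, so $t=b\|x-a\|^2\le34nT'$ on $U$. The Taylor polynomial of $e^{-t}$ with $k=\lceil34e^2nT'\rceil$ terms has error at most $t^k/k!\le(et/k)^k\le e^{-k}$.
\end{proof}

Consider a block of $K$ whose inputs lie in $U$ and whose models satisfy this lemma. It is entrywise within $e^{-T}$ of a matrix of rank $O((T')^n)$. For $U\subset\mathcal D$ and $R\le1$, outer models always qualify.

\begin{lemma}\label{lem:H}
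There is a matrix $\tA$ of the form~\eqref{eq:A} that differs negligibly from $A$ and has the following properties.
\begin{enumerate}
\item It agrees with $A$ on pairs of neighbouring leaves.
\item For separated $Q,Q'$, the block $\tA_{Q,Q'}$ is a product $XY^\top$ of matrices with $\tO(1)$ columns.
\item The range of $\tA_{Q,(3Q)^c}$ lies in a space $F_Q$ of dimension $\tO(1)$.
\end{enumerate}
All factors, and orthonormal bases of all $F_Q$, can be computed in $\tO(N+h)$ operations.
\end{lemma}

\begin{proof}
A pair of indices belongs either to neighbouring leaves or to exactly one separated pair. For each separated pair, apply Lemma~\ref{lem:poly} with $U=Q\cap\mathcal D$ and $T'=T$ to the models placed in $Q'$, and replace that block of $K$ by its approximation. Let $F_Q$ be spanned by the restrictions to $Q$ of the left factors of all separated blocks whose first cube contains $Q$. Each cube is separated from at most $6^n$ others and there are $O(L)$ levels, which gives the dimension and the cost.
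\end{proof}

\subsection{Necessary lemmas}

For a real matrix $B$, define
\[
 \Phi(B)=\log\det(I+BB^\top/\lambda)=\log\det(I+B^\top B/\lambda).
\]

\begin{lemma}\label{lem:tilt}
Let $\hat A$ be the matrix~\eqref{eq:A} with $K$ replaced by any real matrix $B$. Let $D=\diag(D_1,D_2)$ be a positive diagonal matrix with the same block sizes, and put
\begin{equation}\label{eq:Delta}
 \Delta=\Phi(D_1BD_2^{-1})+\Phi(D_1^{-1}BD_2)-2\Phi(B).
\end{equation}
Then $\Delta\ge0$, and $D\hat A^{-1}D^{-1}$ is within $3/\eta$ of a matrix of rank at most $\Delta$.
\end{lemma}

\begin{proof}
Put
\[
 U=\begin{bmatrix}B\\ \eta I\end{bmatrix}(B^\top B+\lambda I)^{-1/2},\qquad P=UU^\top .
\]
The columns of $U$ are orthonormal, so $P$ is an orthogonal projection. Block inversion gives
\begin{equation}\label{eq:P}
 \eta\hat A^{-1}=\diag(I,0)+\diag(-I,I)P .
\end{equation}
The matrix $DPD^{-1}=(DU)(D^{-1}U)^\top$ is the identity on its range, so its nonzero singular values $\sigma_k$ are at least $1$. Their product satisfies
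\[
 \prod_k\sigma_k^2=\det(U^\top D^2U)\det(U^\top D^{-2}U).
\]
The first factor is
\[
 \frac{\det(B^\top D_1^2B+\lambda D_2^2)}{\det(B^\top B+\lambda I)}
 =\det(D_2)^2\,e^{\Phi(D_1BD_2^{-1})-\Phi(B)},
\]
and the second is obtained by inverting $D$. Hence $\sum_k\log\sigma_k^2=\Delta$. All terms are nonnegative, so at most $\Delta$ singular values exceed $2$. Conjugating~\eqref{eq:P} by $D$ finishes the proof.
\end{proof}

For the next two lemmas, fix a cube $Q$ with side $R$, and put
\[
 s=\lceil5L\rceil,\qquad w=\frac R{7s},\qquad \theta_0=\frac{3T}w=\tO(1/R).
\]
A model is \emph{narrow} if its centre is in $\Omega$ and $b\ge\theta_0^2$. All other models are \emph{wide}. A Gaussian with $b\ge\theta_0^2$ is at most $e^{-9T^2}$ at distance $w$ or more from its centre.

Let $d(x)$ be the distance from $x$ to $Q$ in the maximum norm. For $k=0,\ldots,s-1$ put $d_k(x)=d(x)/w-7k$. The shells
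\[
 \Omega_k=\{x\in\Omega:0\le d_k(x)<7\}
\]
are disjoint subsets of $3Q$. Let $S_k$ consist of the coefficients of the narrow models in $\Omega_k$ and the samples with $1\le d_k<6$.

Let $\Theta$ be the set of the $2n$ vectors of length $\theta_0$ along the coordinate axes. For $\theta\in\Theta$, let $\Delta_k(\theta)$ be the quantity~\eqref{eq:Delta} for $\hat A=A_{S_k}$, where $D$ has the entry $e^{\theta\cdot x}$ for an index placed at $x$. Put $\Delta_k=\sum_{\theta\in\Theta}\Delta_k(\theta)$. The next lemma shows that one shell with small $\Delta_k$ is enough to screen $Q$.

\begin{lemma}\label{lem:shell}
For every choice of the $h$ models and every $k$, the block $(A^{-1})_{Q,(3Q)^c}$ has numerical rank $\tO(1+\Delta_k)$.
\end{lemma}

\begin{proof}
Form $A'$ from $A$ by setting to zero the entries of $K$ that join
\begin{enumerate}
\item a wide model and an input in $5Q$,
\item a model placed in $3Q$ and an input outside $5Q$, or
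\item a narrow model and an input at distance more than $w$ from its centre.
\end{enumerate}
The first two sets of entries are disjoint blocks of numerical rank $\tO(1)$. For the first, apply Lemma~\ref{lem:poly} with $T'=(\theta_0R)^2$ on each cube of $5Q$. For the second, apply Lemma~\ref{lem:H} to each cube of $3Q$. The other removed entries are negligible. Since $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, it suffices to treat $A'$. Every nonzero off-diagonal entry of $A'$ with an index in $3Q$ joins an input and a narrow model at distance at most $w$.

Write $S=S_k$. Let $\mathcal I$ be the set of all indices with $d_k<3$, which contains $Q$. Let $\mathcal M$ be the part of $S$ with $3\le d_k<4$, and $\mathcal B$ the part of $S$ with $d_k<2$ or $d_k\ge5$. In $A'$, the set $\mathcal I$ is joined to its complement only through $\mathcal M$, and the only indices of $S$ that are joined to $S^c$ lie in $\mathcal B$. Therefore, if $A'u$ vanishes on $3Q$,
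\[
 u_{\mathcal I}=-(A'_{\mathcal I})^{-1}A'_{\mathcal I,\mathcal M}u_{\mathcal M},\qquad
 u_{\mathcal M}=-\big((A'_S)^{-1}\big)_{\mathcal M,\mathcal B}\,A'_{\mathcal B,S^c}u_{S^c}.
\]
So $(A'^{-1})_{Q,(3Q)^c}$ is the product of $((A'_S)^{-1})_{\mathcal M,\mathcal B}$ with two matrices of norm $\Lambda^{O(1)}$. As $A'_S-A_S$ is negligible, it remains to treat $(A_S^{-1})_{\mathcal M,\mathcal B}$.

Partition $\mathcal M$ and $\mathcal B$ by a grid with spacing $w/3$. This gives $O(s^n)$ pieces. The positions in $\mathcal M$ and $\mathcal B$ are at least $w$ apart in the maximum norm. For any pieces $\mathcal M'\subset\mathcal M$ and $\mathcal B'\subset\mathcal B$, there is thus a $\theta\in\Theta$ with $\theta\cdot(x-x')\ge T$ for all positions $x$ in $\mathcal M'$ and $x'$ in $\mathcal B'$. For the corresponding $D$,
\[
 (A_S^{-1})_{\mathcal M',\mathcal B'}=D_{\mathcal M'}^{-1}\,(DA_S^{-1}D^{-1})_{\mathcal M',\mathcal B'}\,D_{\mathcal B'},
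 \qquad \|D_{\mathcal M'}^{-1}\|\,\|D_{\mathcal B'}\|\le e^{-T}.
\]
By Lemma~\ref{lem:tilt}, this block is within $3e^{-T}/\eta$ of a matrix of rank at most $\Delta_k$. Summing over the $\tO(1)$ pairs of pieces proves the lemma.
\end{proof}

Randomness is used next. The proof needs the Mecke formula~\cite[Thm.~4.1]{last}: for a Poisson process $\Pi$ with finite intensity measure $\mu$ and a measurable $\psi\ge0$,
\[
 \E\sum_{\xi\in\Pi}\psi(\xi,\Pi\setminus\xi)=\int\E\,\psi(\xi,\Pi)\,\mu(d\xi).
\]

\begin{lemma}\label{lem:poisson}
Let the $h$ models of a $\kappa$-regular SLM be replaced by a Poisson process with intensity $h\,p_b(a)\,da\,\nu(db)$. Then
\[
 \E\Delta_k=\tO\big(1+(hR^n)^{1-2/n}\big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the part of the process in $\Omega_k\times[\theta_0^2,\infty)$, with intensity $\mu$. For $\xi=(a,b)$, let $K_\xi$ be the block of that model, restricted to the samples in $S_k$. Define
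\[
 B_\xi=K_\xi K_\xi^\top/\lambda,\qquad
 \Psi(\Xi)=\log\det\Big(I+\sum_{\xi\in\Xi}B_\xi\Big),
\]
and put $\delta_\xi(\Xi)=\Psi(\Xi\cup\xi)-\Psi(\Xi)$ and $c_\xi=\theta_0^2/b\le1$.

For $C\succeq I$ and $B\succeq0$, concavity gives
\begin{equation}\label{eq:conc}
 \tr\big((C+B)^{-1}B\big)\le\log\det(C+B)-\log\det C\le\tr(C^{-1}B).
\end{equation}
The middle term equals $\log\det(I+B^{1/2}C^{-1}B^{1/2})$. It therefore decreases when $C$ increases, and at most doubles when $B$ is doubled.

\emph{Step 1: the tilt is a shift.} Fix $\theta\in\Theta$. Completing the square gives
\begin{equation}\label{eq:shift}
 e^{\theta\cdot(x-a)}e^{-b\|x-a\|^2}=e^{\|\theta\|^2/(4b)}\,e^{-b\|x-a-\theta/(2b)\|^2}.
\end{equation}
With $\xi'=(a+\theta/(2b),b)$, the first term of~\eqref{eq:Delta} is thus
\[
 \Psi_\theta=\log\det\Big(I+\sum_{\xi\in\Pi}e^{c_\xi/2}B_{\xi'}\Big),
\]
and $\Delta_k(\theta)=\Psi_\theta+\Psi_{-\theta}-2\Psi(\Pi)$. Note that $e^{c_\xi/2}\le1+c_\xi\le2$.

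A shifted centre outside $\Omega_k$ is at distance at least $w$ from the inputs in $S_k$. By~\eqref{eq:conc}, all such points together add at most $1$ to $\E\Psi_\theta$. The other shifted points form a Poisson process. By $\kappa$-regularity and $\theta_0\ge1$, its intensity is at most
\[
 e^{\kappa\theta_0/(2b)}\mu\le(1+e^\kappa c_\xi)\mu .
\]
Let $\Pi'$ be a Poisson process with intensity $e^\kappa c_\xi\mu$, independent of $\Pi$. Since the log-determinant is monotone,
\[
 \E\Psi_\theta\le1+\E\log\det\Big(I+\sum_{\xi\in\Pi}(1+c_\xi)B_\xi+2\sum_{\xi\in\Pi'}B_\xi\Big).
\]
Start from $C=I+\sum_{\xi\in\Pi}B_\xi$. By the two inequalities in~\eqref{eq:conc}, adding $\sum_{\xi\in\Pi} c_\xi B_\xi$ raises the log-determinant by at most
\[
 \sum_{\xi\in\Pi}c_\xi\tr(C^{-1}B_\xi)\le Z,\qquad
 Z=\sum_{\xi\in\Pi}c_\xi\,\delta_\xi(\Pi\setminus\xi).
\]
Each $\xi\in\Pi'$ then raises it by at most $2\delta_\xi(\Pi)$. The mean of these increases is at most $2e^\kappa\int c_\xi\,\E\delta_\xi(\Pi)\,d\mu$, which is $2e^\kappa\E Z$ by the Mecke formula. Hence
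\begin{equation}\label{eq:Z}
 \E\Psi_\theta-\E\Psi(\Pi)\le1+(1+2e^\kappa)\,\E Z .
\end{equation}

\emph{Step 2: the mean of $Z$.} Each $B_\xi$ has rank at most $n+1$ and trace at most $\Lambda$, so $\delta_\xi=O(L)$. Also $\E|\Pi|=O(hR^n)$. The points with $b\ge h^{2/n}$ therefore contribute
\[
 O\big(L\,\theta_0^2h^{-2/n}\,hR^n\big)=\tO\big((hR^n)^{1-2/n}\big).
\]
Split the other points into $O(L)$ classes $\Xi=\{\xi\in\Pi:b_0\le b<2b_0\}$, where $\theta_0^2\le b_0<h^{2/n}$. Since $\delta_\xi$ decreases as its argument grows, adding the points of $\Xi$ one at a time shows that
\[
 \sum_{\xi\in\Xi}\delta_\xi(\Pi\setminus\xi)\le\Psi(\Xi).
\]
Cover $3Q$ by $O((R^2b_0)^{n/2})$ boxes with side $b_0^{-1/2}$. By Lemma~\ref{lem:poly}, the matrix $[K_\xi]_{\xi\in\Xi}$ is entrywise within $e^{-T}$ of a matrix of rank at most $\rho=\tO((R^2b_0)^{n/2})$. Treating its $\rho$ largest singular values separately gives
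\[
 \Psi(\Xi)\le\rho\log(1+\Lambda|\Pi|)+\Lambda|\Pi|e^{-2T}.
\]
By Jensen's inequality the mean is $O(\rho L)$. On this class $c_\xi=\tO(1/(R^2b_0))$, so it contributes $\tO((R^2b_0)^{n/2-1})$ to $\E Z$. Finally, $1\le R^2b_0\le(hR^n)^{2/n}$, so this is $\tO(1+(hR^n)^{1-2/n})$. Summing~\eqref{eq:Z} over $\theta\in\Theta$ proves the lemma.
\end{proof}

\subsection{Improvement due to shuffling}

\begin{thm}\label{thm:rank}
Consider a $\kappa$-regular SLM with arbitrary fixed inputs in $\mathcal D$, and let $\lambda,\epsilon\in(0,1)$. With probability at least $1-\epsilon/2$, for every cube $Q$ of every level $\ell\le J$, the block $(A^{-1})_{Q,(3Q)^c}$ has numerical rank $\tO(r_\ell)$, where
\[
 r_\ell=1+(h2^{-n\ell})^{1-2/n}.
\]
\end{thm}

\begin{proof}
First use the Poisson process of Lemma~\ref{lem:poisson}. Call a shell good if $\Delta_k$ is at most twice the bound in that lemma. Since $\Delta_k\ge0$, Markov's inequality shows that this has probability at least $1/2$. The shells of one cube are disjoint, so these events are independent. The probability that some cube has no good shell is thus $O(h2^{-s})$.

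The process has exactly $h$ points with probability at least $1/(3\sqrt h)$. Conditioned on this, it has the distribution of the SLM. For the SLM the failure probability is therefore $O(h^{3/2}2^{-s})$, which is at most $\epsilon/2$ because $2^{-s}\le\Lambda^{-3}$. Now apply Lemma~\ref{lem:shell} to a good shell of each cube.
\end{proof}

For $n\le2$ all these ranks are polylogarithmic. For $n=3$ they grow with the side of a cube instead of with its surface area, so a dense computation of that size costs about as much as the number of models in the cube.

\subsection{Proposed algorithm}

The algorithm compresses ellipsoids with the following form of elimination, which resembles the dependence test of~\cite{engel}.

\begin{lemma}\label{lem:select}
Let $C$ be a positive definite $d\times d$-matrix and let $\sigma>0$. In $O(d^\omega)$ operations one can find an orthonormal basis of a space $V$ with $\dim V\le\log_2\det(I+C/\sigma^2)$, such that every point of $\{C^{1/2}v:\|v\|\le1\}$ is within $\sigma\sqrt d$ of $V$.
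\end{lemma}

\begin{proof}
Apply symmetric Gaussian elimination to $C+\sigma^2I$, skipping each index whose pivot is at most $2\sigma^2$. Let $S$ be the set of indices used, and $V$ the span of the columns $C_{\cdot,S}$. Multiplying the pivots gives
\[
 2^{|S|}\le\det(I+C_S/\sigma^2)\le\det(I+C/\sigma^2).
\]
The matrix $C'=C-C_{\cdot,S}(C_S+\sigma^2I)^{-1}C_{S,\cdot}$ is positive semidefinite, and its diagonal entries are at most $\sigma^2$. For skipped indices this holds because later steps only decrease the diagonal. On $S$ it holds because $C'_S=\sigma^2C_S(C_S+\sigma^2I)^{-1}$. A unit vector $v\perp V$ thus has $v^\top Cv=v^\top C'v\le d\sigma^2$, which gives the distance bound.

To find $S$, treat the first half of the indices recursively, form the Schur complement on the second half with respect to the indices used, and recurse there. This and the orthonormalisation cost $O(d^\omega)$.
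\end{proof}

Each nonzero column $y$ of $Y^*$ is treated separately and is scaled to $\|y\|=1$. Put $f=(y^\top,0)^\top$ and $u^*=\tA^{-1}f$. Enlarge each $F_Q$ by the vector $f_Q$. Let $E_Q$ be the block row $\tA_{Q,\cdot}$ followed by the orthogonal projection onto $F_Q^\perp$. Then
\begin{equation}\label{eq:EQ}
 E_Qu\text{ depends only on }u_{3Q},\qquad E_Qu^*=0 .
\end{equation}
The algorithm in Figure~\ref{fig:alg} works from the leaves to the root. For each cube it keeps a small space $V_Q$ that nearly contains $u^*_Q$, with tolerance $\tau_\ell=\Lambda^{-6(\ell+1)}$ at level $\ell$. Since $\tau_\ell\ge e^{-O(L^2)}$, negligible quantities are smaller than all these tolerances.

\begin{figure}[htb]
\begin{center}
\fbox{\parbox{0.92\textwidth}{\begin{center}\textbf{Fast SLM Algorithm}\end{center}
\begin{enumerate}
\item Compute $\tA$ and the spaces $F_Q$.
\item For each leaf $Q$, put $V_Q=F_Q$ if $3Q$ contains no input. Otherwise let $V_Q$ be spanned by $F_Q$, the unit vectors of the coefficients in $Q$, and the columns of $K$ for the models in $3Q$, restricted to the samples in $Q$.
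\item For $\ell=J-1,\ldots,0$, put $\tau=\tau_{\ell+1}$ and do the following for each cube $Q$ of level $\ell$.
\begin{enumerate}
\item Let $W_Q$ be the direct sum of the spaces $V$ of the children of $Q$.
\item On $\mathcal W=\bigoplus_{Q'\subset5Q}W_{Q'}$, form
\[
 q(u)=\|u\|^2+\tau^{-2}\sum_{Q'\subset3Q}\|E_{Q'}u\|^2,
\]
where $Q'$ runs over cubes of level $\ell$.
\item In orthonormal bases, invert the matrix of $q$, and let $C$ be the diagonal block of the inverse for $W_Q$.
\item Find $V_Q\subset W_Q$ by Lemma~\ref{lem:select} with $\sigma=\Lambda^2\tau$.
\end{enumerate}
\item Minimise $\|\tA u-f\|$ over $u\in V_\Omega$ and return the coefficient part of $u$.
\end{enumerate}}}
\end{center}
\caption{Training algorithm for one output.}\label{fig:alg}
\end{figure}

\begin{thm}\label{thm:main}
Fix $n$ and $\kappa$. Consider a $\kappa$-regular SLM with arbitrary fixed inputs in $\mathcal D$, and let $\lambda,\epsilon\in(0,1)$. The algorithm always returns a matrix $\Gamma$ with $\|\Gamma-\Gamma_\lambda\|_F\le\epsilon\|Y^*\|_F$. With probability at least $1-\epsilon$, for all $Y^*$ it uses
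\[
 \tO\big(m\,(N+h+h^{\omega(1-2/n)})\big)
\]
operations. For $n\le3$ this is $\tO(m(N+h))$, also when $\omega=3$.
\end{thm}

\begin{proof}
In step 3, the set $\mathcal E=\{u_Q:u\in\mathcal W,\ q(u)\le1\}$ is the ellipsoid $\{C^{1/2}v:\|v\|\le1\}$, and $C\preceq I$.

\emph{Accuracy.} Let $v=u^*/\|u^*\|$. The claim is that $\dist(v_Q,V_Q)\le\tau_\ell$ at level $\ell$. For a leaf, $\eta u^*_Q=f_Q-((\tA-\eta I)u^*)_Q$ lies in $V_Q$ by construction.

Assume the claim at level $\ell+1$, and let $u$ be the orthogonal projection of $v_{5Q}$ onto $\mathcal W$. Then $\|u-v_{5Q}\|\le10^{n/2}\tau$, so~\eqref{eq:EQ} gives $q(u)\le1+10^n\Lambda^2\le\Lambda^4$. Thus $u_Q\in\Lambda^2\mathcal E$. By Lemma~\ref{lem:select}, $u_Q$ is within $\Lambda^5\tau$ of $V_Q$, and so $v_Q$ is within $\Lambda^6\tau=\tau_\ell$ of it.

Since $\|u^*\|\le\Lambda$, the residual in step 4 is at most $\Lambda^2\tau_0$. The computed vector is therefore within $\Lambda^3\tau_0=\Lambda^{-3}$ of $u^*$, which differs negligibly from $A^{-1}f$. This proves the error bound.

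\emph{Dimensions.} The expected number of centres in a leaf is $O(1)$. By the Chernoff bound, all leaves contain $O(L)$ centres with probability at least $1-\epsilon/2$. Assume this event and that of Theorem~\ref{thm:rank}; neither involves $Y^*$. As no outer model is placed next to an input, $\dim V_Q=\tO(1)$ for all leaves.

At level $\ell<J$, let $u\in\mathcal W$ with $q(u)\le1$, and write
\[
 u_Q=(\tA^{-1})_{Q,(3Q)^c}(\tA u)_{(3Q)^c}+(\tA^{-1})_{Q,3Q}(\tA u)_{3Q}.
\]
By Theorem~\ref{thm:rank}, the first term is negligibly far from a fixed space of dimension $\tO(r_\ell)$. In the second term, $(\tA u)_{3Q}$ is within $\tau$ of $\bigoplus_{Q'\subset3Q}F_{Q'}$. Hence $\mathcal E$ is within $2\Lambda\tau$ of a space of dimension $\tO(r_\ell)$, so all but $\tO(r_\ell)$ eigenvalues of $C$ are at most $4\Lambda^2\tau^2$. This gives
\[
 \log\det(I+C/\sigma^2)\le\tO(r_\ell)\log(1+\sigma^{-2})+4/\Lambda,
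\]
and $\dim V_Q=\tO(r_\ell)$. The bound does not use the dimensions at the previous level, so logarithmic factors do not accumulate.

\emph{Cost.} Put
\[
 \mathcal S=N+h+\sum_{\ell=0}^J2^{n\ell}r_\ell^\omega=\tO\big(N+h+h^{\omega(1-2/n)}\big).
\]
An orthonormal basis $U_Q$ of $V_Q$ is stored explicitly only for leaves. For other cubes, its coordinates in the bases of the children are stored. Call it a \emph{sweep} to apply $U_Q$, $\tA_{Q,Q'}$ or their transposes to $\tO(1)$ vectors each, for all cubes and all neighbouring or separated pairs of one level. The bases are applied by passing through the tree. The blocks are applied using the factors of Lemma~\ref{lem:H} and the $\tO(N)$ entries of $K$ between neighbouring leaves. A sweep therefore costs $\tO(\mathcal S)$.

To assemble $q$, the algorithm maintains the matrices
\[
 G(Q_0;Q_1,Q_2)=(\tA_{Q_0,Q_1}U_{Q_1})^\top(\tA_{Q_0,Q_2}U_{Q_2})
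\]
for all neighbours $Q_1,Q_2$ of $Q_0$. For leaves they are computed directly. At level $\ell<J$ they are first computed with the bases of $W_{Q_1},W_{Q_2}$ in place of $U_{Q_1},U_{Q_2}$. The block for children $Q_1',Q_2'$ is the sum, over the children $Q_0'$ of $Q_0$, of
\[
 (\tA_{Q_0',Q_1'}U_{Q_1'})^\top(\tA_{Q_0',Q_2'}U_{Q_2'}).
\]
If both pairs are neighbours, this matrix is already stored. Otherwise one pair is separated, say $\tA_{Q_0',Q_1'}=XY^\top$, and the matrix equals
\[
 (U_{Q_1'}^\top Y)\,(U_{Q_2'}^\top\tA_{Q_0',Q_2'}^\top X)^\top .
\]
Both factors have $\tO(1)$ columns and are found by sweeps. The projection in $E_{Q_0}$ is handled by sweeps too: if $X$ is an orthonormal basis of $F_{Q_0}$, then
\[
 \|E_{Q_0}u\|^2=\|\tA_{Q_0,3Q_0}u_{3Q_0}\|^2-\|X^\top\tA_{Q_0,3Q_0}u_{3Q_0}\|^2 .
\]
The rest of step 3, including the change of $G$ to the new bases, consists of $O(1)$ dense computations of size $\tO(r_\ell)$ per cube. Each level thus costs $\tO(\mathcal S)$.

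At the root, $(3Q)^c$ is empty, so the dimension argument gives $\dim V_\Omega=\tO(1)$. Step 4 then needs two sweeps and a least-squares problem with $\tO(1)$ columns. There are $O(L)$ levels, which gives the stated cost.
\end{proof}

\begin{cor}\label{cor:pinv}
In Theorem~\ref{thm:main}, take $\lambda=\epsilon\sigma_0^3$ for a given $\sigma_0\in(0,1)$. Whenever all nonzero singular values of $K$ are at least $\sigma_0$, the output satisfies $\|\Gamma-K^\dagger Y^*\|_F\le2\epsilon\|Y^*\|_F$. The cost bound is polylogarithmic in $1/\sigma_0$.
\end{cor}

\begin{proof}
For $t\ge\sigma_0$, one has $|t/(t^2+\lambda)-1/t|\le\lambda/\sigma_0^3$.
\end{proof}

\section{Interpretation of the results}\label{sec:int}

\subsection{ELM and RBF interpretation}

The proofs use only that $z_j$ consists of a fixed list of monomials in $x_j$. Theorems~\ref{thm:rank} and~\ref{thm:main} therefore hold for local polynomial models of any fixed degree. Degree zero is the ELM with Gaussian Radial Basis Function (RBF) nodes, that is, RBF least squares with random centres.

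\subsection{TSM interpretation}

An SLM is an unnormalised Takagi--Sugeno model (TSM)~\cite{takagi} with Gaussian membership functions and the product as conjunction~\cite{bliek}. A common design for such models places the rules on a regular grid. The next theorem shows what a fast algorithm for that design would imply. Other structured systems are known to encode general ones~\cite{kyng}; the construction here follows the systolic evaluation of a matrix-vector product.

\begin{thm}\label{thm:grid}
Let $n=2$, $m=1$ and $c\ge1$. Suppose an algorithm meets the error bound of Theorem~\ref{thm:main} in $\tO(h^c)$ operations, whenever the $h=M^2$ centres form a regular grid in $\mathcal D$, the widths are equal, and the $N=3h$ samples are arbitrary. Then any $M\times M$ linear system with condition number at most a given $\chi$ can be solved to relative accuracy $\epsilon$ in $M^{2c}\,\mathrm{polylog}(M\chi/\epsilon)$ operations.
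\end{thm}

\begin{proof}
Scale the system $Cu=d$ so that $\max|C_{kl}|=1/(4M)$. Then $\|C^{-1}\|\le4M\chi$. Put
\[
 p_{kl}=1-\sum_{k'<k}C_{k'l}\in[3/4,5/4],\qquad 1\le k\le M+1 .
\]
Divide $[0,M]^2$ into unit cells, with row $k$ counted upwards and column $l$ counted to the right. Put one centre in the middle of each cell. Let $s_{kl},t_{kl},v_{kl},w_{kl}$ be the values of its linear model at the midpoints of the bottom, top, left and right edges. They determine the model, and their only relation is $s_{kl}+t_{kl}=v_{kl}+w_{kl}$.

Choose the following $3M^2$ inputs, each with one equation.
\begin{enumerate}
\item On the vertical midline of each cell, at relative height $p_{kl}/(p_{kl}+p_{k+1,l})$, the model of that cell is zero.
\item At the midpoint of each interior edge, the two adjacent models sum to zero.
\item At the midpoints of the left and right boundary edges, $v_{k1}=0$ and $w_{kM}=d_k$.
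\end{enumerate}
The first two sets give $t_{kl}=-s_{kl}p_{k+1,l}/p_{kl}$ and $s_{k+1,l}=-t_{kl}$. With $u_l=s_{1l}$, it follows that $s_{kl}=p_{kl}u_l$ and
\[
 v_{kl}+w_{kl}=s_{kl}+t_{kl}=C_{kl}u_l .
\]
Since $v_{k1}=0$ and $v_{k,l+1}=-w_{kl}$, this gives $w_{kM}=(Cu)_k$. The equations thus encode $Cu=d$. For arbitrary right-hand sides, the same recurrences only add terms with coefficients of size $M^{O(1)}$. So the square matrix $K_0$ of these equations, acting on the coefficients $\alpha_i,\beta_i$, is invertible with $\|K_0^{-1}\|\le M^{O(1)}\chi$.

At each input, the one or two centres that occur in its equation are nearest, at a common distance of at most $1/2$. Every other squared distance is larger by at least $3/4$. For a common width parameter $b$, therefore, $K=D(K_0+E)$, where $D$ is diagonal with entries in $[e^{-b/4},1]$ and $\|E\|\le M^{O(1)}e^{-3b/4}$.

Take $b$ to be a large constant times $\log(M\chi/\epsilon)$, and take as targets $D$ times the right-hand sides above. Then $K^{-1}Y^*$ gives $u$ to relative accuracy $\epsilon/2$, and $\|K^{-1}\|\le(M\chi/\epsilon)^{O(1)}$. Mapping $[0,M]^2$ onto $\mathcal D$ changes the norms of coefficients by factors $M^{O(1)}$. By the inequality in the proof of Corollary~\ref{cor:pinv}, one call with inverse polynomial ridge parameter and accuracy suffices.
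\end{proof}

The case $c=1$ would solve dense systems in nearly quadratic time, whereas the fastest known methods rely on matrix multiplication; see~\cite{kelner}. The construction needs inputs that are aligned with the centres, and drawing the centres independently of the inputs prevents this.

\subsection{LLM interpretation}

When a Local Linear Model (LLM) is fitted by one global least-squares problem, the result need not have a local meaning~\cite{johansen}. Identity~\eqref{eq:shift} shows that the fitted values of an SLM are local on average, even without regularisation. Let $H=KK^\dagger$, so that $H_{jk}$ is the influence of target $k$ on the fitted value at $x_j$.

\begin{thm}\label{thm:local}
Let the inputs in $\mathcal D$ and the parameters $b_i>0$ be arbitrary and fixed. Let the centres be independent, with a continuously differentiable density $p$ whose gradient is integrable. Then
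\[
 \E\sum_{j,k}H_{jk}^2\|x_j-x_k\|^2\le\frac{n+1}8\Big(\sum_{l=1}^n\|\partial_lp\|_{L^1}\Big)\sum_{i=1}^h\frac1{b_i}.
\]
\end{thm}

\begin{proof}
Fix a coordinate $l$, and let $X=\diag((x_j)_l-1/4)$, so that $0\preceq X\preceq I/2$. Move centre $i$ by $t/(2b_i)$ in that coordinate, and call the new projection $H_t$. By~\eqref{eq:shift}, its range is $e^{tX}$ times the range of $H$. Hence $H_t'=(I-H_t)XH_t+H_tX(I-H_t)$, and
\[
 \frac d{dt}\tr(XH_t)=\sum_{j,k}(H_t)_{jk}^2(X_{jj}-X_{kk})^2\ge0 .
\]
Inserting one model adds a projection of rank at most $n+1$ to $H$. Replacing one centre therefore changes $\tr(XH)$ by at most $(n+1)/2$. The original and shifted distributions of centre $i$ can be coupled to disagree with probability at most $t\|\partial_lp\|_{L^1}/(4b_i)$. Thus
\[
 \E\tr(XH_t)-\E\tr(XH)\le t\,\frac{n+1}8\|\partial_lp\|_{L^1}\sum_i\frac1{b_i}.
\]
Divide by $t$, apply Fatou's lemma as $t\downarrow0$, and sum over $l$.
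\end{proof}

The weights $H_{jk}^2$ sum to the rank of $K$. If $K$ has full column rank, the mean squared distance over which a target acts is thus at most a constant, depending on $p$ and $n$, times the mean squared width of the Gaussians.

\section{Conclusions}\label{sec:concl}

Random operating points were proposed in~\cite{bliek} as a way to avoid optimising them. This paper has shown that they also lower the rank of the long-range interactions in the remaining least-squares problem. For $\kappa$-regular models with at most three inputs, regularised training takes nearly linear time with high probability, on any fixed data set. In higher fixed dimensions the exponent is smaller than that of nested dissection. The same guarantee for a planar grid of centres would give a nearly quadratic solver for dense linear systems.

The results are asymptotic. The powers of the logarithm are large, rounding errors have not been analysed, and no experiments are reported. The algorithm reaches the unregularised pseudo-inverse only with the dependence on its smallest nonzero singular value given in Corollary~\ref{cor:pinv}. Normalised model weights are not covered. It remains open whether nearly linear time is possible for $n\ge4$.

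\end{document}
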